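\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\A}{\mathcal{A}}

\title{\textbf{Threshold Strategies and the Triangle Inequality\\ in Optimal Switching at Poisson Times}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks what the triangle inequality on switching costs is needed for when a player can change regime only at Poisson arrival times. The state is a geometric Brownian motion, the $d\geq3$ running profits are Lipschitz with strictly monotone pairwise differences, and the costs are constants with positive round trips. We prove that the optimal strategy has finitely many thresholds for all such profits if and only if the triangle inequality holds. If it fails, every closed set of states is a switching region for suitable profits. If it holds, each regime has at most $25d\,2^d$ thresholds, and suitable costs and affine profits produce at least $2^{d-2}$. The worst-case exponential growth rate is therefore exactly $2$, at every intensity.
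\end{abstract}

\section{Introduction}

In an optimal switching problem, a player moves a system among finitely many regimes, collects a profit that depends on the regime, and pays for each move. When the state is one dimensional, one hopes for a \emph{threshold strategy}: finitely many levels cut the state space into intervals, and the decision is constant on each. In this paper, we determine which switching costs guarantee such a strategy when moves are possible only at Poisson arrival times, and how many thresholds may be needed.

For unconstrained switching, the switching regions were found by Ly Vath and Pham \cite{LP} and Bayraktar and Egami \cite{BE} for two regimes, and studied by Pham, Ly Vath and Zhou \cite{PLZ} for several. They need not be connected. D\'ecamps, Mariotti and Villeneuve \cite{DMV} showed that an investor choosing between two projects waits near the state at which she is indifferent between them. Ha and Jeon \cite{HJ} have recently given finite horizon examples with affine profits and disconnected contact sets.

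Stopping at Poisson times goes back to Dupuis and Wang \cite{DW}; see Lempa \cite{Lempa}, Hobson \cite{Hobson}, and Lange and Ralph \cite{LR} for later developments. Liang and Wei \cite{LW} introduced the corresponding switching problem. They characterized its value for any number of regimes. For a geometric Brownian motion and two regimes with an increasing profit difference, they proved that each switching region is described by at most one threshold.

The general model of \cite{LW} assumes a triangle inequality: a direct move is cheaper than a detour through a third regime. Without the Poisson constraint, the weak form of this inequality is only a normalization, since a detour takes no time and each cost can be replaced by the cost of the cheapest route (see \cite[Proposition 2.1]{HJ}). With the constraint it is a real restriction, because the player has to wait in the intermediate regime. Yet it is not needed to characterize the value (Proposition \ref{prop:value} below), and it says nothing when there are two regimes. What, then, does it do?

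We show that it is exactly the condition for threshold strategies. We keep the Markovian model of \cite{LW}, with constant costs and positive round trips, but allow $d\geq3$ regimes whose profits have strictly monotone pairwise differences. If a single triangle inequality fails, by any amount, then every closed set is a switching region for some such profits. If all of them hold, a regime has at most $25d\,2^d$ thresholds, whatever the profits, the parameters and the intensity (Theorem \ref{thm:main}). The base $2$ cannot be lowered, even for affine profits and pure entry fees (Theorem \ref{thm:lower}). Since the estimates are uniform for large intensities, they also give the exact exponential rate for the unconstrained problem with positive costs (Corollary \ref{cor}). To our knowledge, neither the characterization nor this rate appears in the literature. A factor of order $d$ remains between the two bounds.

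As in \cite{LW}, we apply the comparison principle to differences of value functions. For $d\geq3$ these differences no longer solve closed scalar equations, and they need not be monotone. We therefore insert the regimes one at a time, in decreasing order of their current net profit, and show that each insertion at most doubles the number of ties, up to boundary terms. For the lower bound, we iterate the waiting effect of \cite{DMV} in the manner of a Cantor set.

Section 2 presents the model and the main results, and Section 3 proves them. Two standard facts are verified in the Appendix.

\section{The Optimal Switching Model}

Let $X$ be a geometric Brownian motion,
$$dX_s=bX_s\,ds+\sigma X_s\,dW_s,\qquad X_0=x>0,$$
with $\sigma>0$, and fix a discount rate $a>\max\{b,0\}$. Let $T_1<T_2<\cdots$ be the arrival times of an independent Poisson process with intensity $\lambda\in(0,\infty)$, and set $T_0=0$. The player starts in regime $\alpha_0=i\in\{1,\dots,d\}$. At each $T_k$, $k\geq1$, she chooses a regime $\alpha_k$ using the history of both processes. Her value is
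\begin{equation}\label{value}
v^i(x)=\sup_{\alpha}\mathbf{E}\left[\sum_{k\geq0}\int_{T_k}^{T_{k+1}}e^{-as}h^{\alpha_k}(X_s)\,ds-\sum_{k\geq1}e^{-aT_k}g^{\alpha_{k-1}\alpha_k}\right].
\end{equation}

\begin{assumption}\label{as:h}
The running profits $h^1,\dots,h^d$ are Lipschitz continuous on $(0,\infty)$.
\end{assumption}

\begin{assumption}\label{as:g}
The switching costs are real constants with $g^{ii}=0$ and $g^{ij}+g^{ji}>0$ for $i\neq j$.
\end{assumption}

In \cite{LW} the profits are also nonnegative. All our examples are bounded below, and adding a common constant to the profits changes no decision.

\subsection{The ODE System}

Write
$$\A=a-bx\frac{d}{dx}-\frac12\sigma^2x^2\frac{d^2}{dx^2},\qquad R_r\phi(x)=\mathbf{E}\int_0^\infty e^{-rs}\phi(X_s)\,ds,$$
and $u^\pm=\max\{\pm u,0\}$. The solutions of $\A u=0$ are spanned by $x^p$ and $x^{-q}$, where $p>1$ and $q>0$ because $a>\max\{b,0\}$. Linear growth means $|u(x)|\leq C(1+x)$. The next two propositions are standard, and their proofs are in the Appendix.

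\begin{proposition}\label{prop:comp}
Let $u\in C^2(0,\infty)$, and let $I\subset(0,\infty)$ be an open interval. Suppose that $u\leq0$ at those endpoints of $I$ which lie in $(0,\infty)$.
\begin{enumerate}
\item If $u$ has linear growth on $I$, $\mu\geq0$, and $(\A+\mu)u\leq0$ on $I\cap\{u>0\}$, then $u\leq0$ on $I$.
\item If both endpoints lie in $(0,\infty)$ and $\A u<0$ on $I\cap\{u\geq0\}$, then $u<0$ on $I$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:value}
Suppose that Assumptions \ref{as:h} and \ref{as:g} hold. Then $v=(v^1,\dots,v^d)$ is the unique $C^2$ solution with linear growth of
\begin{equation}\label{ode}
\A v^i=h^i+\lambda(\hat v^i-v^i),\qquad \hat v^i=\max_{1\leq j\leq d}\{v^j-g^{ij}\}.
\end{equation}
A player who is in regime $i$ at an arrival time acts optimally by choosing an index that attains $\hat v^i$ at the current state.

Likewise, if $h$ and $M$ are continuous with linear growth, then $\A u=h+\lambda(M-u)^+$ has a unique $C^2$ solution with linear growth.
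\end{proposition}

It is immediate from \eqref{value} that the values for two profit vectors $h$ and $\tilde h$ satisfy
\begin{equation}\label{stab}
|v^i-\tilde v^i|\leq R_a\big(\max_j|h^j-\tilde h^j|\big).
\end{equation}

\subsection{Threshold Strategies: Main Results}

The switching region and the set of \emph{thresholds} of regime $i$ are
\begin{align*}
\mathcal{S}^i&=\Big\{x>0:\ v^i(x)\leq\max_{j\neq i}\{v^j(x)-g^{ij}\}\Big\},\\
\Theta^i&=\big\{x>0:\ \text{at least two indices attain }\hat v^i(x)\big\}.
\end{align*}
On each component of $(0,\infty)\setminus\Theta^i$, the optimal decision is unique and constant. In particular, $\Theta^i$ contains the boundary of $\mathcal{S}^i$ and every level at which the destination changes.

The following assumption extends the monotonicity condition of \cite{LW} to $d$ regimes. It holds, for example, for affine profits with distinct slopes.

\begin{assumption}\label{as:mono}
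For $i\neq j$, the difference $h^j-h^i$ is strictly increasing or strictly decreasing on $(0,\infty)$.
\end{assumption}

The triangle inequality is understood in the weak sense:
\begin{equation}\label{tri}
g^{il}\leq g^{ij}+g^{jl}\qquad\text{for all }i,j,l.
\end{equation}

\begin{theorem}\label{thm:main}
Fix $d\geq3$, the parameters $a,b,\sigma,\lambda$, and costs satisfying Assumption \ref{as:g}.
\begin{enumerate}
\item If \eqref{tri} holds, then $\#\Theta^i\leq25d\,2^d$ for every $i$ and all profits satisfying Assumptions \ref{as:h} and \ref{as:mono}.
\item If $g^{il}>g^{ij}+g^{jl}$ for some $i,j,l$, then for every relatively closed set $K\subset(0,\infty)$ there are bounded profits satisfying Assumptions \ref{as:h} and \ref{as:mono} for which $\mathcal{S}^i=K$ and $\Theta^i=\partial K$.
\end{enumerate}
Hence all threshold sets are finite, for all profits satisfying Assumptions \ref{as:h} and \ref{as:mono}, if and only if \eqref{tri} holds.
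\end{theorem}

Note that Assumption \ref{as:mono} does not prescribe which differences increase, and part 2 uses this freedom. The next result shows that the base $2$ in part 1 is optimal.

\begin{theorem}\label{thm:lower}
Fix $d\geq3$, the parameters $a,b,\sigma$, and $\lambda_0>0$. There are constants $0=\kappa_2<\dots<\kappa_d$ and $\gamma_1,\dots,\gamma_d>0$ such that the data
\begin{equation}\label{example}
h^1(x)=x,\qquad h^k(x)=-\kappa_k\quad(k\geq2),\qquad g^{jl}=\gamma_l\quad(j\neq l)
\end{equation}
give $\#\Theta^d\geq2^{d-2}$ for every $\lambda\geq\lambda_0$. For each such $\lambda$ and all sufficiently small $\varepsilon>0$, the same is true of the profits $h^j(x)+\varepsilon(d-j)x$, which satisfy Assumption \ref{as:mono}.
\end{theorem}

The costs in \eqref{example} satisfy even the strict triangle inequality of \cite{LW}. For fixed $a,b,\sigma,\lambda$, let $N(d)$ be the largest number of thresholds that a regime can have under Assumptions \ref{as:h}--\ref{as:mono} and \eqref{tri}. The two theorems give
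$$2^{d-2}\leq N(d)\leq25d\,2^d,\qquad\text{so that}\qquad\lim_{d\to\infty}N(d)^{1/d}=2.$$

Finally, let $V^i$ be the value when the player may switch at any Brownian stopping times $\tau_1\leq\tau_2\leq\cdots$ tending to infinity. Its continuation region is $\mathcal{C}^i=\{V^i>\max_{j\neq i}(V^j-g^{ij})\}$. In this problem the second alternative of Theorem \ref{thm:main} disappears, while the rate stays the same.

\begin{corollary}\label{cor}
Let $d\geq3$. Suppose that Assumptions \ref{as:h} and \ref{as:g} hold, that $g^{ij}>0$ for $i\neq j$, and that every difference $h^j-h^i$ is monotone, not necessarily strictly. Then $\mathcal{C}^i$ has at most $13d\,2^d$ components, whether or not \eqref{tri} holds. For the data \eqref{example}, $\mathcal{C}^d$ has at least $2^{d-3}$ components.
\end{corollary}

\section{The Structure of Switching Regions with Several Regimes}

\subsection{Counting the Thresholds: Proof of Theorem \ref{thm:main}, Part 1}

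Throughout this subsection, Assumptions \ref{as:h}--\ref{as:mono} and \eqref{tri} are in force. We prove a slightly more general statement, which gives part 1 on taking $c^j=g^{ij}$.

\begin{proposition}\label{prop:count}
Let $c\in\mathbb{R}^d$ satisfy $c^l\leq c^j+g^{jl}$ for all $j,l$. Then there are at most $25d\,2^d$ states at which $\max_j\{v^j-c^j\}$ is attained more than once.
\end{proposition}

Define
$$w^j=v^j-c^j,\qquad f^j=h^j-ac^j,\qquad D^{jl}=\{v^l-g^{jl}>v^j\}.$$
We call $f^j$ the net profit of regime $j$. We say that $j$ \emph{rests} at $x$ if $\hat v^j(x)=v^j(x)$. In that case \eqref{ode} gives
\begin{equation}\label{rest}
\A w^j(x)=f^j(x).
\end{equation}
The triangle inequality is used through the next lemma, whose first part is familiar from unconstrained switching (see Pham \cite{Pham}).

\begin{lemma}\label{lem:tri}
\begin{enumerate}
\item If $j$ does not rest at $x$, there is a regime $l$ which rests at $x$ and satisfies $x\in D^{jl}$ and $w^l(x)>w^j(x)$.
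\item Every component of $D^{jl}$ meets $\{f^l>f^j\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{tri}, $v^m-g^{jm}\geq v^m-g^{lm}-g^{jl}$ for every $m$. Therefore
\begin{equation}\label{hat}
\hat v^j\geq\hat v^l-g^{jl}.
\end{equation}

1. Choose $l$ with $\hat v^j(x)=v^l(x)-g^{jl}$. Then $x\in D^{jl}$, and \eqref{hat} shows that $l$ rests at $x$. Moreover, $w^l(x)\geq v^l(x)-g^{jl}-c^j>w^j(x)$.

2. Let $u=v^l-g^{jl}-v^j$. By \eqref{ode} and \eqref{hat},
$$(\A+\lambda)u=h^l-h^j-ag^{jl}+\lambda(\hat v^l-g^{jl}-\hat v^j)\leq f^l-f^j.$$
If $f^l\leq f^j$ throughout a component of $\{u>0\}$, Proposition \ref{prop:comp} gives $u\leq0$ there, a contradiction.
\end{proof}

Under the Poisson constraint, the player may move to a regime with lower net profit, since her next opportunity could come too late. The states at which such a move is attractive form the open set
$$B^j=\bigcup_{l\neq j}\big(D^{jl}\cap\{f^l<f^j\}\big).$$
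Let $\rho^j(x)=1+\#\{l:f^l(x)>f^j(x)\}$ be the rank of $j$ at $x$. For $1\leq k\leq d$, set
\begin{align*}
Z_k&=\{x:\ f^j(x)=f^l(x)\text{ for some }j\neq l\text{ with }\rho^j(x)\leq k\},\\
Y_k&=Z_k\cup\{x:\ x\in\partial B^j\text{ for some }j\text{ with }\rho^j(x)\leq k\},\\
I_k(x)&=\{j:\ \rho^j(x)\leq k,\ x\notin B^j\}.
\end{align*}
The sets $Y_k$ increase with $k$. We call the components of $(0,\infty)\setminus Y_k$ the \emph{$k$-cells}.

\begin{lemma}\label{lem:cells}
The set $Y_k$ is finite, and the number of $k$-cells satisfies $n_k\leq k(2k+1)d$. On each $k$-cell, each of the ranks $1,\dots,k$ is held by one fixed regime, and $I_k$ is constant.
\end{lemma}

\begin{proof}
The bound on $Z_k$ is the usual count of crossings in the top levels of an arrangement (compare Alon and Gy\H{o}ri \cite{AG}). By Assumption \ref{as:mono}, we can label the regimes so that $f^l-f^j$ is strictly increasing for $j<l$. Fix $j<d$. Let $x_1<\dots<x_m$ be points at which $\rho^j\leq k$ and $f^j=f^l$ for some $l>j$. The corresponding indices $l$ are distinct, and the first $m-1$ of them satisfy $f^l(x_m)>f^j(x_m)$. Hence $m\leq k$, and $\#Z_k\leq k(d-1)$.

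Let $J$ be one of the at most $kd$ components of $(0,\infty)\setminus Z_k$. On $J$, the $k$ largest net profits are distinct and exceed all the others. By continuity, they belong to fixed regimes. Let $j$ be one of these, and suppose that $x\in J\cap B^j$, with $x\in D^{jl}$ and $f^l(x)<f^j(x)$. Then $f^l<f^j$ on all of $J$. By Lemma \ref{lem:tri}, the component of $D^{jl}$ containing $x$ is not contained in $J$. So $B^j$ contains all of $J$ to the left of $x$, or all of $J$ to the right of $x$.

It follows that $J\setminus B^j$ is convex, and $B^j$ has at most two boundary points in $J$. Thus $J$ contains at most $2k+1$ cells. Each of them is contained in $B^j$ or disjoint from it, so $I_k$ is constant there.
\end{proof}

\begin{lemma}\label{lem:rest}
If $j$ maximizes $w^j(x)$ over $I_k(x)$, then $j$ rests at $x$.
\end{lemma}

\begin{proof}
Otherwise, take $l$ as in part 1 of Lemma \ref{lem:tri}. Since $x\in D^{jl}\setminus B^j$, we have $f^l(x)\geq f^j(x)$, so $\rho^l(x)\leq k$. Since $l$ rests at $x$, we have $x\notin B^l$. Thus $l\in I_k(x)$ and $w^l(x)>w^j(x)$, a contradiction.
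\end{proof}

Let $P_k$ be the set of $x\notin Y_k$ at which at least two regimes maximize $w^j(x)$ over $I_k(x)$. Clearly $P_1=\emptyset$.

\begin{lemma}\label{lem:double}
For $1\leq k<d$, we have $\#P_{k+1}\leq2(\#P_k+n_{k+1})$.
\end{lemma}

\begin{proof}
By induction, $P_k$ is finite. Let $J$ be a $(k+1)$-cell containing $t$ points of $P_k$. It suffices to show that $J$ contains at most $2(t+1)$ points of $P_{k+1}$. Both $I_k$ and $I_{k+1}$ are constant on $J$. The claim is trivial if they coincide or if $I_k$ is empty. Otherwise $I_{k+1}=I_k\cup\{l\}$, where $f^l<f^j$ on $J$ for all $j\in I_k$.

The $t$ points cut $J$ into $t+1$ open intervals. Let $H$ be one of them, and $\bar H$ its closure in $J$. A single regime $j$ is the unique maximizer over $I_k$ throughout $H$, and it remains a maximizer on $\bar H$. Put $u=w^l-w^j$. At a point of $H$ where $u\geq0$, regime $l$ is a maximizer over $I_{k+1}$. By Lemma \ref{lem:rest}, applied with $k$ and with $k+1$, both $j$ and $l$ rest there. So \eqref{rest} gives
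$$\A u=f^l-f^j<0\qquad\text{on }H\cap\{u\geq0\}.$$

Suppose that $x_1<x_2<x_3$ belong to $P_{k+1}\cap\bar H$. Then $u\leq0$ at $x_1$ and $x_3$, since $l$ is the only maximizer over $I_{k+1}$ where $u>0$. Part 2 of Proposition \ref{prop:comp} gives $u(x_2)<0$. As $x_2\in H$, regime $j$ is then the only maximizer over $I_{k+1}$ at $x_2$, a contradiction. Each of the $t+1$ sets $\bar H$ therefore contains at most two points of $P_{k+1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:count}]
By Lemma \ref{lem:tri}, every regime that maximizes $w^j(x)$ over all $j$ rests at $x$, and so belongs to $I_d(x)$. All ties thus lie in $P_d\cup Y_d$. By Lemmas \ref{lem:cells} and \ref{lem:double},
$$\#P_d+\#Y_d\leq\sum_{k=2}^d2^{d+1-k}n_k+n_d\leq d\,2^{d+1}\sum_{k\geq2}\frac{k(2k+1)}{2^k}=25d\,2^d,$$
where the separate term $n_d$ is bounded by the term $k=d+1$ of the series.
\end{proof}

\subsection{Arbitrary Switching Regions: Proof of Theorem \ref{thm:main}, Part 2}

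By Assumption \ref{as:g}, the three indices in a violated triangle inequality are distinct. Relabel them so that $i=2$ and
$$\delta=g^{23}-g^{21}-g^{13}>0.$$
We choose the value functions first, and then read the profits off \eqref{ode}.

Let $\varphi(x)=a\delta x/(1+x)$ and $s=R_a\varphi$. Then $\A s=\varphi$ and $0<s<\delta$. Differentiating under the expectation gives $0<s'\leq a\delta/(a-b)$.

There is a smooth function $u$ which is positive outside $K$, negative in the interior of $K$, zero on $\partial K$, and satisfies
\begin{equation}\label{small}
|u|\leq s,\qquad |(\A u)'|+\lambda|u'|\leq\tfrac12\min\{\varphi',\lambda s'\}.
\end{equation}
Indeed, write the complement and the interior of $K$ as countable unions of open intervals with compact closure in $(0,\infty)$. For the $n$th interval, $n\geq1$, take a smooth bump which has the required sign there and vanishes elsewhere. Scale it so that its $C^n$ norm is at most $2^{-n}$ and it satisfies \eqref{small} with the right-hand sides multiplied by $2^{-n}$. The sum of these bumps is the desired function.

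Now set
$$v^1=0,\qquad v^2=u-g^{21},\qquad v^3=s+g^{13},\qquad\Gamma=g^{21}+g^{13}+g^{32}.$$
The gains $v^l-g^{jl}-v^j$ from moving among these three regimes are
$$\begin{array}{c|ccc}
 & l=1 & l=2 & l=3\\ \hline
j=1 & 0 & u-g^{12}-g^{21} & s\\
j=2 & -u & 0 & -u-(\delta-s)\\
j=3 & -s-g^{13}-g^{31} & u-s-\Gamma & 0
\end{array}$$
The row maxima are $s$, $u^-$ and $(u-s-\Gamma)^+$. Accordingly, define
$$h^1=-\lambda s,\qquad h^2=\A u-\lambda u^--ag^{21},\qquad h^3=\varphi+ag^{13}-\lambda(u-s-\Gamma)^+.$$
By \eqref{small}, $u-s$ is decreasing, and almost everywhere
$$(h^1)'=-\lambda s',\qquad|(h^2)'|\leq\tfrac12\min\{\varphi',\lambda s'\},\qquad\varphi'\leq(h^3)'\leq\varphi'+\tfrac32\lambda s'.$$
Since $\varphi'$ and $s'$ are positive, bounded and integrable, these profits are Lipschitz and bounded, and $h^2-h^1$ and $h^3-h^2$ are strictly increasing.

For $m\geq4$, put
$$h^m=h^3+(m-3)\varphi-C,\qquad v^m=R_{a+\lambda}\Big(h^m+\lambda\max_{l\leq3}\{v^l-g^{ml}\}\Big).$$
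Assumptions \ref{as:h} and \ref{as:mono} hold for every constant $C$. The functions $v^1,v^2,v^3$ are bounded, while $\sup v^m\to-\infty$ as $C\to\infty$. For large $C$, therefore, no index $m\geq4$ attains any of the maxima $\hat v^j$. Then $v$ solves \eqref{ode}, and it is the value by Proposition \ref{prop:value}. The second row of the table gives $\mathcal{S}^2=\{u\leq0\}=K$ and $\Theta^2=\{u=0\}=\partial K$. \qed

\medskip
The economic reason is as follows. The cheap route from the middle regime $2$ to the top regime $3$ passes through the bottom regime $1$. A player who takes it loses $h^2-h^1$ until the next arrival, and gains $h^3-h^2$ afterwards. Both the loss and the gain increase with the state, so their balance can have any sign pattern. Without the Poisson constraint, no time is spent in regime $1$ and the loss vanishes. Note also that, by \eqref{stab}, any finite number of strict sign changes of $u$ survives a small perturbation of the profits.

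\subsection{Exponentially Many Thresholds: Proof of Theorem \ref{thm:lower}}

Let $\lambda\geq\lambda_0$, $\gamma_1=1$ and $\kappa_2=0$. The other constants are chosen below, independently of $\lambda$. Put $v^1(x)=x/(a-b)$. For $k\geq2$, use Proposition \ref{prop:value} to define recursively
\begin{equation}\label{rec}
M_{k-1}=\max_{j<k}\{v^j-\gamma_j\},\qquad U_k=v^k-M_{k-1},\qquad\A v^k=-\kappa_k+\lambda U_k^-.
\end{equation}
We will see that $v^1\geq\dots\geq v^d$. This gives $\hat v^1=v^1$ and $\hat v^k=\max\{v^k,M_{k-1}\}$, so $v$ solves \eqref{ode} for the data \eqref{example}. Every zero of $U_d$ then belongs to $\Theta^d$.

\begin{lemma}\label{lem:start}
Let $\gamma_2=1-(pe^{-1}-e^{-p})/(p-1)$. Then $\gamma_2>0$ and $v^2\leq v^1$. Moreover, there is $x^*\in[a-b,\,(a-b)p/(p-1)]$ such that $U_2\geq\gamma_2$ on $(0,x^*/e]$ and $U_2\leq0$ on $[x^*,\infty)$.
\end{lemma}

\begin{proof}
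The function $pt-t^p$ increases strictly to $p-1$ on $[0,1]$, so $\gamma_2>0$. We have
$$\A U_2=a-x+\lambda U_2^-.$$
Apply Proposition \ref{prop:comp} to $-v^2$, to $U_2-1$, and to $U_2(tx)-U_2(x)$ with $t>1$. It shows that $1-x/(a-b)\leq U_2\leq1$ and that $U_2$ is nonincreasing. In particular, $v^2\leq v^1$.

If $U_2$ were positive everywhere, we would have $v^2=0$ and $U_2=1-x/(a-b)$, which is absurd. Hence $\{U_2>0\}=(0,x^*)$, where $m=x^*/(a-b)\in[1,\infty)$. Solving the linear equation on $(0,x^*)$, with $U_2$ bounded and $U_2(x^*)=0$, gives
$$U_2(tx^*)=1-t^p-m(t-t^p),\qquad0<t\leq1.$$
The condition $U_2'(x^*)\leq0$ yields $m\leq p/(p-1)$. Taking $t=1/e$, we obtain $U_2(x^*/e)\geq\gamma_2$.
\end{proof}

From now on we use the variable $y=\log x$. Then $\A$ and $R_r$ commute with translations, and $\A$ annihilates $e^{py}$ and $e^{-qy}$. Set
$$\chi(t)=\frac{qe^{pt}+pe^{-qt}}{p+q},\qquad\chi_0=\min\{\chi(1),\chi(-1)\}-1.$$
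The function $\chi$ is strictly convex with minimum $\chi(0)=1$. Thus $\chi_0>0$, and $\chi(t)\geq1+\chi_0$ for $|t|\geq1$.

We call $[\xi,\eta]$ a \emph{$(\gamma,L)$-block} of a function $U$ if
$$\eta-\xi\geq L,\qquad U\geq\gamma\ \text{ on }[\xi,\eta],\qquad U<0\ \text{ on }(\xi-2,\xi-1)\cup(\eta+1,\eta+2).$$
The next lemma shows that one additional regime splits every sufficiently long block in two.

\begin{lemma}\label{lem:split}
For every $L\geq1$ there are $\theta=\theta(L)\in(0,1)$ and $\Lambda=\Lambda(L)\geq L$, depending only on $L,a,b,\sigma,\lambda_0$, with the following property. Let $k\geq2$, $\gamma_k>0$ and $\kappa_{k+1}=\kappa_k+a(1+\theta)\gamma_k$. Then $v^{k+1}<v^k$. If moreover $U_k\geq\gamma_k$ on $[\xi,\eta]$ and $\eta-\xi\geq\Lambda$, there are points $\xi'<\eta'$ in $[\xi,\eta]$ such that:
\begin{enumerate}
\item if $U_k\leq0$ on $(\xi-2,\xi-1)$, then $[\xi,\xi'-1]$ is a $(\chi_0\theta\gamma_k,L)$-block of $U_{k+1}$;
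\item if $U_k\leq0$ on $(\eta+1,\eta+2)$, then $[\eta'+1,\eta]$ is a $(\chi_0\theta\gamma_k,L)$-block of $U_{k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\lambda_0R_{a+\lambda_0}\mathbf{1}_{(0,1)}$ of $y$ is continuous with values in $(0,1)$. Let $2\theta$ be its minimum over $|y|\leq L+3$. Choose $\ell\geq L$ with $2(e^{-p\ell}+e^{-q\ell})<\theta$, and put $\Lambda=4\ell+2$.

\emph{Step 1: the difference of two consecutive values.} Define
$$z=1+\frac{v^{k+1}-v^k}{\gamma_k},\qquad\beta=\Big(1-\frac{U_k}{\gamma_k}\Big)^+.$$
Then $M_k=v^k-\gamma_k+\gamma_k\beta$, so that
$$U_{k+1}=\gamma_k(z-\beta),\qquad U_k^-=\gamma_k(\beta-1)^+.$$
The function $z$ is $C^2$ with linear growth in $x$, and \eqref{rec} gives
\begin{equation}\label{z}
\A z=-a\theta+\lambda\big[(\beta-z)^+-(\beta-1)^+\big].
\end{equation}
Hence $\A(z-1)<0$ wherever $z\geq1$. The two parts of Proposition \ref{prop:comp} give first $z\leq1$ and then $z<1$. This proves that $v^{k+1}<v^k$, and that
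\begin{equation}\label{inherit}
U_{k+1}<0\qquad\text{on }S=\{U_k\leq0\}=\{\beta\geq1\}.
\end{equation}

\emph{Step 2: $z$ is positive near $S$.} The bracket in \eqref{z} is nonnegative, and equals $1-z$ on $S$. So $\zeta=z+\theta$ satisfies $\A\zeta\geq\lambda_0(1-z)\mathbf{1}_S\geq0$. It follows that $0\leq\zeta\leq2$ and $(\A+\lambda_0)\zeta\geq\lambda_0\mathbf{1}_S$. The left-hand side of the last inequality is bounded and continuous, so
$$\zeta=R_{a+\lambda_0}(\A+\lambda_0)\zeta\geq\lambda_0R_{a+\lambda_0}\mathbf{1}_S.$$
By the choice of $\theta$, we have $z\geq\theta$ on $[\xi,\xi+L+1]$ in case 1, and on $[\eta-L-1,\eta]$ in case 2.

\emph{Step 3: $z$ is negative in the middle.} On $[\xi,\eta]$ we have $\beta=0$, and thus $U_{k+1}=\gamma_kz$. At the points of this interval where $z\geq0$, equation \eqref{z} reads $\A z=-a\theta$, or $\A\zeta=0$.

Suppose that $z>0$ on some $[y-\ell,y+\ell]\subset[\xi,\eta]$. Comparing $\zeta$ with the function $t\mapsto2e^{p(t-y-\ell)}+2e^{-q(t-y+\ell)}$ on this interval gives $\zeta(y)<\theta$, a contradiction. So $\{z\leq0\}\cap[\xi,\eta]$ has a least point $\xi'\leq\xi+2\ell$ and a greatest point $\eta'\geq\eta-2\ell$. In particular $\eta'-\xi'\geq2$. By part 2 of Proposition \ref{prop:comp}, $z<0$ on $(\xi',\eta')$.

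\emph{Step 4: the new blocks.} In case 1, Step 2 gives $\xi'>\xi+L+1$. We have $z>0$ on $[\xi,\xi')$, $z(\xi')=0$ and $z'(\xi')\leq0$. Solving $\A\zeta=0$ backwards from $\xi'$, we find
$$\zeta(\xi'+t)=\theta\chi(t)+z'(\xi')\frac{e^{pt}-e^{-qt}}{p+q}\geq\theta\chi(t),\qquad\xi-\xi'\leq t\leq0.$$
Hence $U_{k+1}\geq\chi_0\theta\gamma_k$ on $[\xi,\xi'-1]$. Also, $U_{k+1}<0$ on $(\xi-2,\xi-1)$ by \eqref{inherit}, and on $(\xi',\xi'+1)$ by Step 3. Case 2 follows in the same way, by solving forwards from $\eta'$, where $z'(\eta')\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $L_d=1$, and for $k=d-1,\dots,2$ let $\theta_k=\theta(L_{k+1})$ and $L_k=\Lambda(L_{k+1})$. Then define, for $k=2,\dots,d-1$,
$$\kappa_{k+1}=\kappa_k+a(1+\theta_k)\gamma_k,\qquad\gamma_{k+1}=\chi_0\theta_k\gamma_k.$$
By Lemmas \ref{lem:start} and \ref{lem:split}, $v^1\geq\dots\geq v^d$. So $v$ is the value for the data \eqref{example}.

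Let $y^*=\log x^*$. Case 2 of Lemma \ref{lem:split}, applied to $U_2$ on $[y^*-1-L_2,\,y^*-1]$, gives a $(\gamma_3,L_3)$-block of $U_3$. From then on both cases apply to every block. By induction, $U_d$ has $n=2^{d-3}$ disjoint $(\gamma_d,1)$-blocks in that interval.

Each block has length at least $1$, so the block following $[\xi,\eta]$ cannot begin before $\eta+2$. We thus obtain points $y_0<y_1<\dots<y_{2n}$ with
\begin{equation}\label{alt}
U_d(y_m)<0\quad(m\text{ even}),\qquad U_d(y_m)\geq\gamma_d\quad(m\text{ odd}).
\end{equation}
By the bounds on $x^*$, these points lie in a compact interval independent of $\lambda\geq\lambda_0$. It follows from \eqref{alt} that $U_d$ has at least $2n=2^{d-2}$ zeros.

Finally, by \eqref{stab}, adding $\varepsilon(d-j)x$ to $h^j$ changes each value by at most $\varepsilon dx/(a-b)$. For small $\varepsilon$, the signs of $v^d-\max_{j<d}\{v^j-\gamma_j\}$ at the points $y_m$ are unchanged.
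\end{proof}

In economic terms, regime $1$ is production, and regimes $2,\dots,d$ are standby modes with increasing maintenance costs. Near a threshold of the better regimes, the player does not know which of them she will want, so she keeps paying maintenance and postpones the entry fee. Far from all such thresholds, she moves. In this way each old threshold is replaced by two new ones.

\subsection{The Unconstrained Limit: Proof of Corollary \ref{cor}}

Let $\bar g^{ij}$ be the cost of a cheapest route from $i$ to $j$. Replacing $g$ by $\bar g$ does not change $V$. It does not change $\max_{j\neq i}\{V^j-g^{ij}\}$ either. Indeed, $\bar g\leq g$, and if a cheapest route from $i$ to $j\neq i$ first visits $l\neq i$, then
$$V^j-\bar g^{ij}=V^j-\bar g^{lj}-g^{il}\leq V^l-g^{il}.$$
So we may assume \eqref{tri}.

Next, the values $v_\lambda$ in \eqref{value} converge to $V$ as $\lambda\to\infty$. Conditioning on the Poisson process gives $v_\lambda\leq V$. Conversely, since the costs are positive, $V^i(x)$ is approached by strategies with a bounded number of switches. Postpone each switch of such a strategy to the first arrival that follows both its original time and the preceding postponed switch. The delays tend to zero in probability, so the payoffs converge by dominated convergence. The convergence $v_\lambda\to V$ is locally uniform, because \eqref{value} gives the common Lipschitz constant $\max_j\mathrm{Lip}(h^j)/(a-b)$.

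Write $U=V^i-\max_{j\neq i}\{V^j-g^{ij}\}$, and let $U_\lambda$ be the same expression in $v_\lambda$. Suppose that $\mathcal{C}^i=\{U>0\}$ has at least $n$ components. Then, for small $\delta>0$, the function $U-\delta$ takes strictly alternating signs at some $2n-1$ points. We take $\delta$ smaller than all the costs $g^{jl}$, $j\neq l$.

Label the regimes so that $h^l-h^j$ is nondecreasing for $j<l$, and add $\varepsilon jx$ to $h^j$. Assumption \ref{as:mono} now holds. For large $\lambda$ and small $\varepsilon$, \eqref{stab} shows that the resulting $U_\lambda-\delta$ has the same signs at the chosen points, and hence at least $2n-2$ zeros. Each zero is a tie in Proposition \ref{prop:count} for the vector $c^i=\delta$, $c^j=g^{ij}$ $(j\neq i)$, which satisfies $c^l\leq c^j+g^{jl}$ for all $j,l$. Therefore $2n-2\leq25d\,2^d$, and $n\leq13d\,2^d$.

For the data \eqref{example} and $i=d$, let $\lambda\to\infty$ along a sequence for which the points in \eqref{alt} converge. At their limits, $U$ is alternately at most $0$ and at least $\gamma_d$. So $\mathcal{C}^d$ has at least $2^{d-3}$ components. \qed

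\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:comp}}

For part 1 we use a barrier of the kind used in \cite{LW}. Let $\psi=x^p+x^{-q}$, so that $(\A+\mu)\psi\geq0$, and let $\varepsilon>0$. Suppose that $u-\varepsilon\psi$ is positive somewhere in $I$. By the growth and boundary conditions, it has a positive maximum in $I$. At that point $u>0$ and $(\A+\mu)(u-\varepsilon\psi)>0$, contrary to the hypothesis. Hence $u\leq\varepsilon\psi$ on $I$, and we let $\varepsilon\downarrow0$.

For part 2, if $u\geq0$ somewhere in $I$, then $u$ has a nonnegative maximum at a point of $I$. There $\A u\geq0$, a contradiction. \qed

\subsection{Proof of Proposition \ref{prop:value}}

Let $\mu\geq0$, and let $\phi$ be continuous with linear growth. By variation of constants, $R_{a+\mu}\phi$ is a $C^2$ solution of $(\A+\mu)u=\phi$ with linear growth. By Proposition \ref{prop:comp}, it is the only one. Thus \eqref{ode} is equivalent to
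$$v^i=R_{a+\lambda}(h^i+\lambda\hat v^i).$$
We have $\lambda R_{a+\lambda}(1+x)\leq\varrho(1+x)$ with $\varrho=\lambda/(\lambda+a-b^+)<1$. The right-hand side above is therefore a contraction on continuous functions with the norm $\max_i\sup_x|v^i(x)|/(1+x)$. This gives existence and uniqueness. The same argument applies to the scalar equation, written as $u=R_{a+\lambda}(h+\lambda\max\{u,M\})$.

Let $v$ be the fixed point, and let $\mathcal{G}_{T_k}$ be the information available at $T_k$. For any strategy, the strong Markov property gives
$$e^{-aT_k}v^{\alpha_k}(X_{T_k})=\mathbf{E}\left[\int_{T_k}^{T_{k+1}}e^{-as}h^{\alpha_k}(X_s)\,ds+e^{-aT_{k+1}}\hat v^{\alpha_k}(X_{T_{k+1}})\,\Big|\,\mathcal{G}_{T_k}\right].$$
At $X_{T_{k+1}}$ we have $\hat v^{\alpha_k}\geq v^{\alpha_{k+1}}-g^{\alpha_k\alpha_{k+1}}$, with equality when $\alpha_{k+1}$ is a maximizer. Take expectations and sum over $k<n$. Since $\mathbf{E}[e^{-aT_n}(1+X_{T_n})]\leq\varrho^n(1+x)$, the remainder vanishes as $n\to\infty$ and the series converge absolutely. So $v^i(x)$ dominates every payoff, and equals the payoff of the maximizing strategy. \qed

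\begin{thebibliography}{99}

\bibitem{AG} N. Alon and E. Gy\H{o}ri, The number of small semispaces of a finite set of points in the plane, \emph{J. Combin. Theory Ser. A} 41 (1986), 154--157.

\bibitem{BE} E. Bayraktar and M. Egami, On the one-dimensional optimal switching problem, \emph{Math. Oper. Res.} 35 (2010), 140--159.

\bibitem{DMV} J.-P. D\'ecamps, T. Mariotti and S. Villeneuve, Irreversible investment in alternative projects, \emph{Econom. Theory} 28 (2006), 425--448.

\bibitem{DW} P. Dupuis and H. Wang, Optimal stopping with random intervention times, \emph{Adv. in Appl. Probab.} 34 (2002), 141--157.

\bibitem{HJ} G. Ha and J. Jeon, Consumption and investment with multiple job-switching opportunities, arXiv:2611.00900 (2026).

\bibitem{Hobson} D. Hobson, The shape of the value function under Poisson optimal stopping, arXiv:2003.03834 (2020).

\bibitem{LR} R.-J. Lange and D. Ralph, Poisson optimal stopping and its high-intensity limit, arXiv:2612.14872 (2026).

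\bibitem{Lempa} J. Lempa, Optimal stopping with information constraint, \emph{Appl. Math. Optim.} 66 (2012), 147--173.

\bibitem{LW} G. Liang and W. Wei, Optimal switching at Poisson random intervention times, arXiv:1309.5608 (2013).

\bibitem{LP} V. Ly Vath and H. Pham, Explicit solution to an optimal switching problem in the two-regime case, \emph{SIAM J. Control Optim.} 46 (2007), 395--426.

\bibitem{Pham} H. Pham, On the smooth-fit property for one-dimensional optimal switching problem, arXiv:math/0410285 (2004).

\bibitem{PLZ} H. Pham, V. Ly Vath and X. Y. Zhou, Optimal switching over multiple regimes, \emph{SIAM J. Control Optim.} 48 (2009), 2217--2253.

\end{thebibliography}

\end{document}
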